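\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm}
\usepackage{newtxtext,newtxmath}
\usepackage[margin=27mm]{geometry}
\usepackage{microtype,mathtools,booktabs,array,xcolor}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtcolorbox{orientation}{colback=black!3,colframe=black!30,boxrule=.35pt,
 arc=0pt,left=9pt,right=9pt,top=7pt,bottom=7pt,breakable}

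\title{\textbf{A short proof of the majorizing-measure bound\\
for random square-function metrics}\\
\large From one martingale to the whole field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The square functions of the differences of a martingale field give its
parameter set a random pseudometric $d$. For finitely many predictable Gaussian
sums in a separable $(2,D)$-smooth Banach space, Bednorz and {\L}ochowski
bounded the oscillation of the field by the diameter $\Delta_d$ and the
ball-mass integral $\G_\mu(d)$ of a deterministic probability measure $\mu$
with full support. We give a short, elementary proof of their theorem, under
the same assumptions and in the stronger form
\[
 \norm{\max_j\osc_T f_j}_{L^p}
 \le 200\norm{\G_\mu(d)}_{L^p}+60\sqrt{2p+D^2}\,\norm{\Delta_d}_{L^p},
 \qquad 1\le p<\infty.
\]
A convexity inequality shows that the excess of one martingale over a large
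multiple of its own square function is exponentially small in $L^p$. Adding
these excesses along a chain of ball averages gives the theorem. The argument
needs no Brownian interpolation, restarted field, good-$\lambda$ inequality or
truncation of coefficients.
\end{abstract}

\tableofcontents

\section*{Reading guide}
The theorem is stated in Section~\ref{sec:setting}, and its entire proof is in
Sections~\ref{sec:one} and~\ref{sec:balls}. A reader who knows the original
argument may begin with Proposition~\ref{prop:excess}, where the simplification
takes place. Section~\ref{sec:ext} treats contractions and random signs.

\medskip
\noindent\textbf{Main symbols}
\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{.2\textwidth}p{.72\textwidth}@{}}
\toprule
Symbol & Role\\
\midrule
$f_j(t)$; $\bar f_j$ & The field at time $j$ and parameter $t$; its $\mu$-average.\\
$d$; $\Delta_d$ & The random pseudometric; the $d$-diameter of $T$.\\
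$I_\mu(d,t)$; $\G_\mu(d)$ & The ball-mass integral at $t$; its maximum over $t$.\\
$M_j$; $s_j$ & A single predictable Gaussian sum; its square function.\\
$x_+$ & The positive part $\max(x,0)$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Introduction: from tail bounds to excesses}

Chaining usually begins with a tail bound for each increment of a process. For
a martingale $M$ with maximal function $M^*$ and predictable square function
$s_N$, the natural bound concerns the event
\[
 \{M^*>a,\ s_N\le r\},
\]
where $a$ and $r$ are numbers. A chain built from such bounds has deterministic
scales. If the metric is random, a second argument must then match these scales
to the diameter that actually occurs.

One can begin instead with the \emph{excess} $(M^*-c\sqrt k\,s_N)_+$, whose
threshold is already random. For predictable Gaussian sums and large $k$, its
$p$th moment is exponentially small in $k$ compared with $\E s_N^p$. The
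trivial inequality
\[
 M^*\le c\sqrt k\,s_N+\bigl(M^*-c\sqrt k\,s_N\bigr)_+
\]
then splits each link of a chain into a distance and an error. This suggests
the plan of the proof:
\begin{center}
\emph{Add the distances on each outcome, and add the excesses in $L^p$.}
\end{center}

\subsection{Background and sources of the ideas}

The theorem under discussion is due to Bednorz and {\L}ochowski
\cite[Theorem~2.4]{BL26}, and theirs is the only earlier proof of it that we
know. They start from a hyperbolic-cosine inequality in smooth spaces
\cite{Pinelis94,NV22} and average over random balls under a deterministic bound
on the diameter. They remove that bound by Burkholder's good-$\lambda$ method
\cite{Burkholder73}, applied to a continuous interpolation of the field. We
keep two of their devices: subdivision of a Gaussian innovation, and
integration against $\mu\otimes\mu$ before any ball is selected. Close
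predecessors of their result are the sequential majorizing measures of Block,
Dagan and Rakhlin \cite{BDR21} and the weighted maximal inequality of Cox and
van Winden \cite{CvW24}.

The geometric part of our argument is classical. Averages over shrinking balls
are used by Bednorz \cite{Bednorz06}. Control of all parameters by one random
double integral goes back to Garsia, Rodemich and Rumsey \cite{GRR70}; Xu
\cite{Xu26} reviews the resulting pointwise bounds for deterministic metrics.
Doubly exponential masses are the scales of generic chaining
\cite{Talagrand14}, and a chain starting at a level determined by $p$ appears,
for example, in Dirksen \cite{Dirksen15}.

The probabilistic part also has precedents. The two-point inequality
\eqref{eq:twopoint}, with its additive dependence on smoothness and moment
order, is a version of Naor's \cite[Lemma~2.2]{Naor12}. We prove it as he does,
by reduction to the scalar inequality of Bonami \cite{Bonami70}. Dividing by an
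increasing control process is familiar from Garsia's book \cite{Garsia73} and
from ratio inequalities \cite{FGSS82,Kikuchi91}, of which our excess bound is a
close relative. The convexity step was suggested by the analysis of decreasing
learning rates in online prediction \cite[Chapter~2]{CBL06}. The stopping
argument after it is the one behind Lenglart's inequality \cite{Lenglart77}.
These references record where the ideas come from; none is an input to the
proof.

\subsection{The contribution of this note}

We show that the randomness of the scale can be handled once, for a single
martingale in discrete time, before the parameter set enters. The main
calculation is \eqref{eq:drift}: in conditional $L^k$, the ratio of
$\norm{M_j}^2$ to the rescaled square function is at most a convex combination
of its previous value and a predictable quantity. The resulting excess bound is
strong enough that the passage to the field needs only Jensen's and Minkowski's
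inequalities. As by-products, the ball-mass term is obtained pathwise and
carries no factor $D$.

\section{Setting, notation and the statement}\label{sec:setting}

\subsection{The field and its metric}

Throughout, $X$ is a real separable Banach space that is $(2,D)$-smooth for
some $D\ge1$:
\begin{equation}\label{eq:smooth}
 \norm{x+y}^2+\norm{x-y}^2\le2\norm x^2+2D^2\norm y^2,\qquad x,y\in X.
\end{equation}
The Gaussian norm of a linear map $A:\R^m\to X$ is
$\norm A_\gamma=(\E\norm{Ag}^2)^{1/2}$, with $g$ standard Gaussian in $\R^m$.

We are given a filtration $(\F_j)_{j=0}^N$ and a nonempty finite set $T$. The
innovation $\gamma_i$ is an $\F_i$-measurable standard Gaussian vector in
$\R^{m_i}$, independent of $\F_{i-1}$. The coefficients $A_i(t):\R^{m_i}\to X$
are $\F_{i-1}$-measurable linear maps, on which no moment condition is imposed.
The field and its oscillation are
\[
 f_j(t)=\sum_{i=1}^jA_i(t)\gamma_i,\qquad
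 \osc_Tf_j=\max_{t,u\in T}\norm{f_j(t)-f_j(u)},\qquad 0\le j\le N.
\]

\begin{definition}[The realized metric]
For $t,u\in T$, let
\[
 d(t,u)=\Bigl(\sum_{i=1}^N\norm{A_i(t)-A_i(u)}_\gamma^2\Bigr)^{1/2},
 \qquad \Delta_d=\max_{t,u\in T}d(t,u).
\]
\end{definition}

On every outcome $d$ is a pseudometric, and $d(t,u)=0$ forces $f_j(t)=f_j(u)$
for all $j$.

\subsection{The measure and the bound}

Let $\mu$ be a deterministic probability measure that charges every point of
$T$. Write $\bar f_j=\int_Tf_j\,d\mu$ and $B_d(t,r)=\{u\in T:d(t,u)\le r\}$.

\begin{definition}[Ball-mass integrals]
For $t\in T$, let
\[
 I_\mu(d,t)=\int_0^{\Delta_d}\sqrt{\log\frac e{\mu(B_d(t,r))}}\,dr,
 \qquad \G_\mu(d)=\max_{t\in T}I_\mu(d,t).
\]
\end{definition}

The integrand is at least one, so $\Delta_d\le\G_\mu(d)$.

\begin{theorem}[The realized-metric bound with a remainder]\label{thm:main}
In this setting, for each $1\le p<\infty$ there is a random variable $W$ with
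values in $[0,\infty]$ such that
\begin{equation}\label{eq:pathwise}
 \max_{j\le N}\norm{f_j(t)-\bar f_j}\le100\,I_\mu(d,t)+W\quad(t\in T),
 \qquad
 \norm W_{L^p}\le30\sqrt{2p+D^2}\,\norm{\Delta_d}_{L^p}.
\end{equation}
Consequently,
\begin{align}
 \norm{\max_{j\le N}\osc_Tf_j}_{L^p}
 &\le200\norm{\G_\mu(d)}_{L^p}+60\sqrt{2p+D^2}\,\norm{\Delta_d}_{L^p}
   \label{eq:strong}\\
 &\le304\,D\norm{\G_\mu(d)+\sqrt p\,\Delta_d}_{L^p},\label{eq:main}
\end{align}
and $\E\max_{j\le N}\osc_Tf_j\le304\,D\,\E\G_\mu(d)$.
\end{theorem}

Norms are allowed to be infinite. Inequality \eqref{eq:main} and the final
assertion are \cite[Theorem~2.4]{BL26}, with $C=304$.

\begin{orientation}
\textbf{Proof map.} Lemma~\ref{lem:step} bounds the effect of one innovation on
an even moment. Proposition~\ref{prop:excess} turns this into the excess bound
for one martingale. Section~\ref{sec:balls} applies that bound to the
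differences $f(v)-f(w)$ and sums along a chain of balls.
\end{orientation}

\section{The probabilistic input: an excess inequality}\label{sec:one}

\subsection{Even moments after one innovation}

\begin{lemma}[One step]\label{lem:step}
Let $k\ge D^2$ be an integer, $x\in X$, $A:\R^m\to X$ linear, and $g$ standard
Gaussian in $\R^m$. Then
\[
 \E\norm{x+Ag}^{2k}\le\bigl(\norm x^2+3k\norm A_\gamma^2\bigr)^k.
\]
\end{lemma}

\begin{proof}
For $y\in X$, define $a,b$ by $\norm{x\pm y}=a\pm b$. The triangle inequality
gives $|b|\le\norm y$, and \eqref{eq:smooth} gives
$a^2+b^2\le\norm x^2+k\norm y^2$. Since
$\binom{2k}{2i}=\binom ki\prod_{\ell=1}^i\frac{2k-2\ell+1}{2\ell-1}
\le\binom ki(2k)^i$, a symmetric sign $\eps$ satisfies
\begin{equation}\label{eq:twopoint}
 \E\norm{x+\eps y}^{2k}=\sum_{i=0}^k\binom{2k}{2i}a^{2k-2i}b^{2i}
 \le(a^2+2kb^2)^k\le\bigl(\norm x^2+3k\norm y^2\bigr)^k.
\end{equation}
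For a bounded random vector $\xi$ independent of $\eps$, this and Minkowski's
inequality in $L^k$ give
$(\E\norm{\xi+\eps y}^{2k})^{1/k}\le(\E\norm\xi^{2k})^{1/k}+3k\norm y^2$.
By induction, for independent signs and fixed $y_1,\dots,y_n\in X$,
\[
 \E\Bigl\|x+\sum_{\ell=1}^n\eps_\ell y_\ell\Bigr\|^{2k}
 \le\Bigl(\norm x^2+3k\sum_{\ell=1}^n\norm{y_\ell}^2\Bigr)^k.
\]
Apply this conditionally to $y_\ell=Ag_\ell/\sqrt n$, where the $g_\ell$ are
independent copies of $g$, independent of the signs. The sum
$\sum_\ell\eps_\ell y_\ell$ has the law of $Ag$, so
\[
 \E\norm{x+Ag}^{2k}
 \le\E\Bigl(\norm x^2+\frac{3k}n\sum_{\ell=1}^n\norm{Ag_\ell}^2\Bigr)^k.
\]
Let $n\to\infty$. As $\norm{Ag}$ has all moments, the law of large numbers
holds in $L^k$ and gives the claim.
\end{proof}

\subsection{Dividing by the square function}

Consider one sum $M_j=\sum_{i\le j}A_i\gamma_i$ with $\F_{i-1}$-measurable
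coefficients $A_i$, and put
\[
 M^*=\max_{j\le N}\norm{M_j},\qquad
 s_j=\Bigl(\sum_{i\le j}\norm{A_i}_\gamma^2\Bigr)^{1/2}.
\]
The sequence $(s_j)$ is predictable and nondecreasing, $s_0=0$, and $M_j=0$
wherever $s_j=0$. Since $\gamma_j$ is independent of $\F_{j-1}$,
Lemma~\ref{lem:step} gives, for integers $k\ge D^2$,
\begin{equation}\label{eq:conditional}
 \E\bigl[\norm{M_j}^{2k}\mid\F_{j-1}\bigr]
 \le\bigl(\norm{M_{j-1}}^2+3k(s_j^2-s_{j-1}^2)\bigr)^k.
\end{equation}
We condition only nonnegative variables, so integrability is not required.

\begin{proposition}[The excess bound]\label{prop:excess}
For $p\ge1$ and every integer $k\ge\max(2p,D^2)$,
\begin{equation}\label{eq:excess}
 \E\bigl(M^*-10\sqrt k\,s_N\bigr)_+^p
 \le2\cdot16^{-k}\,\E\bigl(10\sqrt k\,s_N\bigr)^p.
\end{equation}
\end{proposition}

\begin{proof}
Put $S_j=10\sqrt k\,s_j$ and $R_j=\norm{M_j}^2/S_j$, with $0/0=0$. Note that
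\[
 3k(s_j^2-s_{j-1}^2)=\tfrac3{100}(S_j^2-S_{j-1}^2)
 \le\tfrac1{16}S_j(S_j-S_{j-1}).
\]
On $\{S_j>0\}$, let $\theta=S_{j-1}/S_j\in[0,1]$ and divide
\eqref{eq:conditional} by the $\F_{j-1}$-measurable variable $S_j^k$. Convexity
of $z\mapsto z^k$, together with $\theta\le1$ and $1-\theta\le1-\theta^k$,
gives
\begin{equation}\label{eq:drift}
 \E[R_j^k\mid\F_{j-1}]
 \le\Bigl(\theta R_{j-1}+(1-\theta)\frac{S_j}{16}\Bigr)^k
 \le R_{j-1}^k+16^{-k}\bigl(S_j^k-S_{j-1}^k\bigr).
\end{equation}
On $\{S_j=0\}$ both ends of \eqref{eq:drift} vanish.

Fix $\lambda>0$. Let $\tau$ be the first $j\in\{0,\dots,N-1\}$ with
$\norm{M_j}>\lambda$ or $S_{j+1}>\lambda$, and let $\tau=N$ if there is no such
$j$. This is a stopping time because $S$ is predictable, and
$S_\tau\le\min(\lambda,S_N)$. Using \eqref{eq:drift} on the event
$\{\tau\ge j\}\in\F_{j-1}$, we get by induction
$\E R_{\tau\wedge j}^k\le16^{-k}\E S_{\tau\wedge j}^k$ for all $j\le N$.
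On $\{S_N\le\lambda<M^*\}$ we have $\norm{M_\tau}>\lambda\ge S_\tau$, hence
$R_\tau>\lambda$. By Markov's inequality,
\[
 \Pp\{S_N\le\lambda<M^*\}\le16^{-k}\,\E\min(1,S_N/\lambda)^k.
\]
Multiplying by $p\lambda^{p-1}$ and integrating over $\lambda>0$ yields
\[
 \E\bigl((M^*)^p-S_N^p\bigr)_+\le16^{-k}\Bigl(1+\frac p{k-p}\Bigr)\E S_N^p
 \le2\cdot16^{-k}\,\E S_N^p.
\]
It remains to use $(a-b)_+^p\le(a^p-b^p)_+$ for $a,b\ge0$.
\end{proof}

\section{Averaging over balls of prescribed mass}\label{sec:balls}

This section proves Theorem~\ref{thm:main}. Fix $p\ge1$ and set
\[
 k_0=\lceil\max(2p,D^2)\rceil\le2p+D^2,\qquad k_n=2^nk_0.
\]

\subsection{Adding the excesses}

For $n\ge0$ and $v,w\in T$, define
\[
 e_n(v,w)=\Bigl(\max_{j\le N}\norm{f_j(v)-f_j(w)}-10\sqrt{k_n}\,d(v,w)\Bigr)_+,
 \qquad
 W_n=\Bigl(8^{k_n}\iint e_n^p\,d\mu\,d\mu\Bigr)^{1/p}.
\]
The sum $M=f(v)-f(w)$ has $s_N=d(v,w)\le\Delta_d$. Since $\mu$ is deterministic,
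we may integrate \eqref{eq:excess} over all pairs, which gives
$\E W_n^p\le2\cdot2^{-k_n}\E(10\sqrt{k_n}\,\Delta_d)^p$. Now
$k_n/p\ge2^{n+1}\ge2n+2$ and $\sqrt{k_n}\le2^n\sqrt{k_0}$, so
\[
 \norm{W_n}_{L^p}\le20\cdot2^{-k_n/p}\sqrt{k_n}\,\norm{\Delta_d}_{L^p}
 \le5\cdot2^{-n}\sqrt{k_0}\,\norm{\Delta_d}_{L^p}.
\]
By Minkowski's inequality, the variable
\begin{equation}\label{eq:W}
 W=20\sqrt{k_0}\,\Delta_d+\sum_{n\ge0}W_n
\end{equation}
satisfies $\norm W_{L^p}\le30\sqrt{k_0}\,\norm{\Delta_d}_{L^p}$. This is the
second half of \eqref{eq:pathwise}.

\subsection{Adding the distances}

Fix an outcome, a time $j$ and a point $t\in T$. Put $r_0=\Delta_d$ and
\[
 r_n=\min\{r\ge0:\mu(B_d(t,r))\ge2^{-k_n}\},\qquad n\ge1.
\]
The minimum exists because $T$ is finite and the balls are closed. The radii
are nonincreasing, and $r_n=0$ as soon as $2^{-k_n}\le\mu(\{t\})$. Let $x_n$ be
the $\mu$-average of $f_j$ over $B_n=B_d(t,r_n)$. Then $x_0=\bar f_j$, and
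$x_n=f_j(t)$ for all large $n$.

The difference $x_{n+1}-x_n$ is the average of $f_j(v)-f_j(w)$ over
$B_{n+1}\times B_n$. This set has $\mu\otimes\mu$-mass at least
$2^{-k_{n+1}-k_n}=8^{-k_n}$, and on it $d(v,w)\le2r_n$. The definition of $e_n$
and Jensen's inequality therefore give
\[
 \norm{x_{n+1}-x_n}
 \le20\sqrt{k_n}\,r_n+
 \Bigl(\frac1{\mu(B_{n+1})\mu(B_n)}
       \iint_{B_{n+1}\times B_n}e_n^p\,d\mu\,d\mu\Bigr)^{1/p}
 \le20\sqrt{k_n}\,r_n+W_n.
\]
Summing over $n\ge0$ and recalling \eqref{eq:W}, we obtain
\[
 \norm{f_j(t)-\bar f_j}\le W+20\sum_{n\ge1}\sqrt{k_n}\,r_n
 =W+20\int_0^{\Delta_d}\sum_{n\ge1:\ r_n>r}\sqrt{k_n}\,dr.
\]
If $n\ge1$ and $r_n>r$, then $k_n<\log_2(1/\mu(B_d(t,r)))$ by minimality of
$r_n$. The numbers $\sqrt{k_n}$ form a geometric progression with ratio
$\sqrt2$, so
\[
 \sum_{n\ge1:\ r_n>r}\sqrt{k_n}
 \le\frac1{1-2^{-1/2}}\sqrt{\log_2\frac1{\mu(B_d(t,r))}}
 \le5\sqrt{\log\frac e{\mu(B_d(t,r))}}.
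\]
Thus $\norm{f_j(t)-\bar f_j}\le W+100\,I_\mu(d,t)$, which completes
\eqref{eq:pathwise}.

It follows that $\max_j\osc_Tf_j\le200\,\G_\mu(d)+2W$, and taking $L^p$ norms
gives \eqref{eq:strong}. Since $2p+D^2\le3pD^2$ and $60\sqrt3<104$, we obtain
\eqref{eq:main}. For $p=1$, the same estimates and $\Delta_d\le\G_\mu(d)$ bound
the right side of \eqref{eq:strong} by $304\,D\,\E\G_\mu(d)$.
Theorem~\ref{thm:main} is proved.\qed

\section{Two extensions with the same proof}\label{sec:ext}

Common contractions and random signs are treated in
\cite[Sections~8.1 and~10.1]{BL26}, each with its own modification of the
first-crossing argument. Here it is enough to check one step.

\begin{corollary}[Contractions and signs]
Let $V_j$ be linear contractions of $X$, the same for all $t$, such that $V_jx$
is $\F_{j-1}$-measurable for each $x\in X$. Theorem~\ref{thm:main} holds, with
the same $d$ and the same constants, for
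\[
 f_0(t)=0,\qquad f_j(t)=V_jf_{j-1}(t)+A_j(t)\gamma_j.
\]
It also holds when $A_j(t)\gamma_j$ is replaced by $a_j(t)\eps_j$, where
$a_j(t)\in X$ is $\F_{j-1}$-measurable, $\eps_j$ is an $\F_j$-measurable
symmetric sign independent of $\F_{j-1}$, and
$d(t,u)^2=\sum_i\norm{a_i(t)-a_i(u)}^2$.
\end{corollary}

\begin{proof}
A difference $M=f(v)-f(w)$ obeys the same recursion. Form $s_j$ from its
innovation coefficients; then $s$ is predictable and $s_j=0$ still implies
$M_j=0$. Apply Lemma~\ref{lem:step}, or \eqref{eq:twopoint} for signs,
conditionally with $x=V_jM_{j-1}$. Since $\norm x\le\norm{M_{j-1}}$, this gives
\eqref{eq:conditional}. The proof of Proposition~\ref{prop:excess} uses nothing
else about $M$, and Section~\ref{sec:balls} applies as written.
\end{proof}

\section{What is proved, and how the arguments compare}

Theorem~\ref{thm:main} contains the main theorem of \cite{BL26} for all
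$p\ge1$, including the maximum over time, the Banach-space values and the
dependence on $D$ and $p$. As in that theorem, $T$ is finite and $\mu$ is
deterministic. The example in \cite[Appendix~A]{BL26} shows that $\mu$ cannot
be chosen freely from the terminal outcome. We have not optimized the numerical
constants.

The table lists the stages of the original proof and what takes their place.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{.51\textwidth}p{.43\textwidth}@{}}
\toprule
In \cite{BL26} & Here\\
\midrule
A quoted hyperbolic-cosine inequality, then subdivision (Section~3.1)
 & The binomial theorem, then subdivision\\
An exponential supermartingale and a joint tail bound (Section~3.2)
 & Inequality \eqref{eq:drift}, stopped once and integrated\\
Brownian bridges, a new filtration and restarted fields (Section~3.3)
 & Not needed\\
Ball averages under a diameter cutoff, with conditional versions (Section~4)
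 & Ball averages with no cutoff or conditioning\\
A good-$\lambda$ inequality for the field, absorption and truncation (Section~5)
 & Not needed\\
\bottomrule
\end{tabular}
\end{center}

\begin{orientation}
\textbf{Why the proof is shorter.} The excess bound compares each increment
with its own random distance, and the balls are specified by their masses.
Neither refers to a deterministic radius. The chain can therefore start at the
realized diameter, and no cutoff has to be removed afterwards.
\end{orientation}

\begin{thebibliography}{99}
\small
\bibitem{Bednorz06} W.~Bednorz, A theorem on majorizing measures,
\emph{Ann. Probab.} 34 (2006), 1771--1781.

\bibitem{BL26} W.~M. Bednorz and R.~M. {\L}ochowski, Majorizing-measure bounds
in the realized square-function metric, arXiv preprint, September 2026.

\bibitem{BDR21} A.~Block, Y.~Dagan and A.~Rakhlin, Majorizing measures,
sequential complexities, and online learning, arXiv:2102.01729, 2021.

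\bibitem{Bonami70} A.~Bonami, \'Etude des coefficients de Fourier des fonctions
de $L^p(G)$, \emph{Ann. Inst. Fourier} 20 (1970), 335--402.

\bibitem{Burkholder73} D.~L. Burkholder, Distribution function inequalities for
martingales, \emph{Ann. Probab.} 1 (1973), 19--42.

\bibitem{CBL06} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and
Games}, Cambridge University Press, 2006.

\bibitem{CvW24} S.~Cox and J.~van Winden, Sharp supremum and H\"older bounds
for stochastic integrals indexed by a parameter, arXiv:2409.13615, 2024.

\bibitem{Dirksen15} S.~Dirksen, Tail bounds via generic chaining,
\emph{Electron. J. Probab.} 20 (2015); arXiv:1309.3522.

\bibitem{FGSS82} R.~Fefferman, R.~F. Gundy, M.~Silverstein and E.~M. Stein,
Inequalities for ratios of functionals of harmonic functions,
\emph{Proc. Natl. Acad. Sci. USA} 79 (1982), 7958--7960.

\bibitem{Garsia73} A.~M. Garsia, \emph{Martingale Inequalities: Seminar Notes
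on Recent Progress}, Benjamin, 1973.

\bibitem{GRR70} A.~M. Garsia, E.~Rodemich and H.~Rumsey, Jr., A real variable
lemma and the continuity of paths of some Gaussian processes,
\emph{Indiana Univ. Math. J.} 20 (1970), 565--578.

\bibitem{Kikuchi91} M.~Kikuchi, Improved ratio inequalities for martingales,
\emph{Studia Math.} 99 (1991), 109--113.

\bibitem{Lenglart77} \'E.~Lenglart, Relation de domination entre deux
processus, \emph{Ann. Inst. H. Poincar\'e Sect. B} 13 (1977), 171--179.

\bibitem{Naor12} A.~Naor, On the Banach-space-valued Azuma inequality and
small-set isoperimetry of Alon--Roichman graphs,
\emph{Combin. Probab. Comput.} 21 (2012), 623--634; arXiv:1009.5695.

\bibitem{NV22} J.~van Neerven and M.~Veraar, Maximal inequalities for
stochastic convolutions and pathwise uniform convergence of time discretisation
schemes, arXiv:2006.06964, 2020.

\bibitem{Pinelis94} I.~Pinelis, Optimum bounds for the distributions of
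martingales in Banach spaces, \emph{Ann. Probab.} 22 (1994), 1679--1706.

\bibitem{Talagrand14} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic
Processes}, Springer, 2014.

\bibitem{Xu26} Y.~Xu, Pointwise complexity for Gaussian fields: upper
envelopes, algorithmic lower bounds, and separation, arXiv:2606.07931, 2026.
\end{thebibliography}

\end{document}
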